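# Data-Driven Model Selection With Arbitrary Contexts Requires Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection among $M$ black-box bandit learners when no candidate regret bounds are given. For i.i.d. contexts, Pacchiano, Dann and Gentile (2024) obtain regret $\tilde O(dM\sqrt T+d^2\sqrt{MT})$, where $d$ is the realized regret coefficient of the best base learner. They suggest that randomization extends this result to arbitrary contexts. We show that no meta-learner in their protocol achieves such an extension. With two learners, deterministic rewards and one announced change of context, regret $\tilde O(\sqrt T)$ at $d=1$ forces linear regret at $d=\mathrm{polylog}(T)$.

We then allow $k$ runs of each base learner and characterize all achievable regret guarantees, up to logarithms and factors polynomial in $k$. In particular, the best guarantee quadratic in $d$ is $d^2\sqrt{MT}\,(T/M)^{1/(8k-2)}$. For fixed $M$, recovering $\tilde O(d^2\sqrt T)$ takes $\Theta(\log T/\log\log T)$ restarts.

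## 1 INTRODUCTION

A meta-learner for online model selection divides its rounds among several base learners and tries to do nearly as well as the best one. Regret balancing is an attractive way to do this, because the base learners run unmodified (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020a; Cutkosky et al., 2021). Its early versions need candidate regret bounds as input. The algorithms D³RB and ED²RB of Pacchiano et al. (2024) do not. They use a single run of each base learner, and if some run has regret at most $d\sqrt m$ over its first $m$ plays for every $m$, their own regret is $\tilde O(dM\sqrt T+d^2\sqrt{MT})$.

This guarantee assumes i.i.d. contexts. In their conclusions, its authors expect that a randomized balancing rule would remove the assumption. The expectation is natural. Randomization gives all learners comparable samples of the contexts, and it has been used for this purpose when candidate bounds are available (Pacchiano et al., 2020a, Section 7).

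There is a second obstacle, however. A learner with coefficient $d$ that has played $n$ flawless rounds is entitled to $d\sqrt n$ mistakes in a row. With i.i.d. contexts this is harmless, because its earlier rewards already determine the optimal value up to $d/\sqrt n$. After a change of context they say nothing about the optimal value, and the meta-learner must sit through the mistakes to find out whether the learner will improve. For $n$ of order $T$, this costs order $d\sqrt T$. So the meta-learner has to decide how large a coefficient it will wait for, which amounts to choosing a candidate bound. A fresh run carries no such entitlement, so restarts should help.

In this work we make both observations precise. We prove that every meta-learner with $k$ runs per base learner is matched, up to logarithms and powers of $k$, by one that fixes a grid of $k$ candidate coefficients in advance. For $k=1$, nothing is gained over a single candidate bound, and the best guarantee quadratic in $d$ is $d^2M^{1/3}T^{2/3}$. Further runs lower the exponent of $T$ to $4/7,\ 6/11,\ 8/15,\dots$ The matching algorithm is a randomized form of regret balancing that restarts a learner whenever it raises that learner's coefficient.

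## 2 SETUP AND NOTATION

Fix integers $T\ge M\ge2$, known to the meta-learner. An environment consists of a context set $\mathcal X$, a policy class $\Pi$ and mean rewards $\mu^\pi(x)\in[0,1]$. We assume that some $\pi_\star\in\Pi$ is optimal on every context, as in realizable contextual bandits.

In round $t$, a context $x_t$ is chosen, possibly as a function of earlier rounds. The meta-learner sees $x_t$, plays a policy $\pi_t$, and receives a reward $r_t\in[0,1]$ with conditional mean $\mu^{\pi_t}(x_t)$. As in Pacchiano et al. (2020a), regret is measured on the contexts that occur:
$$
\mathrm{reg}_t(\pi)=\mu^{\pi_\star}(x_t)-\mu^\pi(x_t)\in[0,1],\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}_t(\pi_t).
$$

**Base learners and runs.** A *$k$-run meta-learner* holds $k$ copies, called runs, of each of $M$ base learners. All runs begin in their initial state, and the meta-learner sees the policy that each currently recommends. In every round it selects one run, plays that run's policy, and forwards $(x_t,r_t)$ to that run alone.

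The case $k=1$ is the protocol of Pacchiano et al. (2024). Restarting each learner at most $k-1$ times is one way to use $k$ runs. Interleaving $k$ copies is another.

### 2.1 Regret Coefficients and Profiles

**Definition 2.1 (realized coefficient).** The coefficient of a run is the smallest $d\ge1$ such that its regret over its first $m$ plays is at most $d\sqrt m$, for all $m$ up to its number of plays by round $T$. Let $\bar d^i_T$ be the largest coefficient among the runs of learner $i$, and let $\bar d^\star_T=\min_i\bar d^i_T$.

For $k=1$ this is the monotonic regret coefficient of Pacchiano et al. (2024) with $d_{\min}=1$. Our upper bound uses this realized quantity. Our lower bounds hold under a stronger promise.

**Definition 2.2 (regret profile).** A base learner is *$d$-good* in an environment if, on every context sequence and for every $m\le T$, its regret over its first $m$ plays is almost surely at most $d\sqrt m$. The *profile* of a meta-learner is
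$$
\mathcal R(d)=\sup\mathbb E[\mathrm{Reg}(T)],\qquad d\ge1,
$$
where the supremum is over environments, context processes, and pools that contain a $d$-good learner.

The profile is nondecreasing, and a $d$-good learner ensures $\bar d_T^\star\le d$.

**Definition 2.3 (grids).** A *$k$-point grid* is a sequence $\mathbf D=(D_1,\dots,D_k)$ with $1\le D_1\le\dots\le D_k<\infty$. Set $D_{k+1}=\infty$, and let $\lceil d\rceil_{\mathbf D}$ be the smallest $D_j\ge d$. Define
$$
F_{\mathbf D}(d)=\min\left\{T,\ \max\{d,D_1\}\,\frac{\lceil d\rceil_{\mathbf D}}{D_1}\sqrt{MT}\right\}.
$$

For $d\ge D_1$, this is the familiar rate $(d^2/D_1)\sqrt{MT}$ with one factor of $d$ rounded up to the grid. Beyond the last grid point it equals $T$.

### 2.2 Running Example

**Forced exploration.** Consider two contexts, deterministic rewards, and a base learner with $A$ actions. On its $m$-th play, it takes the first action that it has tried fewer than $\sqrt m$ times in the current context. If there is none, it acts greedily. This learner is $4A$-good whenever its actions include an optimal one for each context.

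Suppose it has been played $n$ times on the first context when the second appears. It now spends at least $(A-1)\sqrt n$ plays before it first tries its last action, which may be its only good one. A fresh run spends at most $4A^2$ plays. Our lower bound creates this situation at $k$ different scales.

## 3 THE PRICE OF ARBITRARY CONTEXTS

### 3.1 Lower Bounds

We begin with the original protocol.

**Theorem 3.1.** *Every 1-run meta-learner satisfies*
$$
\mathcal R(d)\ge \frac{T}{49}\qquad\text{for}\qquad d=\frac{2^{10}\,\mathcal R(1)}{\sqrt{MT}}.
$$

Suppose that some meta-learner had the guarantee of D³RB, or the sharper one of ED²RB, for arbitrary contexts. Take $M=2$ and failure probability $1/T$. Then $\mathcal R(d)=\tilde O(d^2\sqrt T)$, while Theorem 3.1 gives linear regret at a polylogarithmic $d$. So neither guarantee extends.

The general result constrains the whole profile.

**Theorem 3.2.** *For every $k$-run meta-learner there is a $k$-point grid $\mathbf D$ such that*
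$$
\mathcal R(d)\ge \frac{F_{\mathbf D}(d)}{2^{10}k^2}\qquad\text{for all }d\ge1.
$$

The hard instances have three actions, deterministic rewards and deterministic base learners. Their contexts form at most $k+1$ constant blocks, which may be announced before the first round.

One might try to keep a run young by playing its policy without updating it. This is worth at most one extra run.

**Proposition 3.3.** *Suppose a $k$-run meta-learner may withhold observations, leaving the selected run unchanged. Then Theorem 3.2 holds with $k+1$ in place of $k$ in its conclusion.*

### 3.2 Balancing Through Restarts

Our algorithm assigns each learner a level $\ell$ and tests it against the coefficient $D_\ell$. Its parameters are
$$
L=\ln\frac{6kMT^2}{\delta},\qquad q_\ell=\frac{D_1^2}{MD_\ell^2},\qquad \beta_\ell=\sqrt{\frac{2LT}{q_\ell}}+\frac{L}{q_\ell}.
$$

> **Algorithm 1: Regret Balancing With Restarts**
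>
> **Input:** a $k$-point grid $\mathbf D$ and $\delta\in(0,1)$.
>
> For every $i\in[M]$, set the level $\ell^i=1$, the start time $s^i=1$ and the count $n^i=0$.
>
> For $t=1,\dots,T$:
>
> 1. Call $i$ *active* if $\ell^i\le k$. The active learners of lowest level are the *leaders*. If no learner is active, play any run and skip steps 2–5.
> 2. Set $p^i_t=0$ for inactive learners and $p_t^i=q_{\ell^i}$ for active non-leaders. Divide the remaining probability equally among the leaders.
> 3. Draw $i_t\sim p_t$, play and update the current run of $i_t$, and increase $n^{i_t}$ by one. For active $i$, put $\hat r_t^i=\mathbf 1\{i_t=i\}\,r_t/p_t^i$.
> 4. For each active $i$, test whether some active $j$ satisfies
> $$\sum_{s=s^i}^t p^i_s\,(\hat r^j_s-\hat r^i_s)>D_{\ell^i}\sqrt{n^i}+p_t^i\,(\beta_{\ell^j}+2\beta_{\ell^i}).$$
> 5. For each $i$ whose test triggered, increase $\ell^i$ by one. If $i$ is still active, give it a fresh run and set $s^i=t+1$ and $n^i=0$.

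The key property is that the probability of playing a run never decreases during its lifetime. Whenever the algorithm needs to play an active learner less often, it starts a new run.

**Theorem 3.4.** *Algorithm 1 is a $k$-run meta-learner. For arbitrary, possibly adaptive, contexts, with probability at least $1-\delta$,*
$$
\mathrm{Reg}(T)\le 53\,k\,(1+\ln M)\sqrt L\;F_{\mathbf D}(\bar d_T^\star).
$$

### 3.3 Discussion, Comparison to the Literature

Theorems 3.2 and 3.4 show that the functions $F_{\mathbf D}$ describe the entire Pareto frontier, up to logarithms and powers of $k$. Optimizing the grid gives the best rate for each polynomial dependence on $d$.

**Corollary 3.5.** *Fix $\alpha\ge1$, and define*
$$
e_1=1,\qquad e_{j+1}=2+(\alpha-1)e_j,\qquad \gamma_k=\frac{1}{2+2\alpha e_k}.
$$
*Let $C_k$ be the infimum of all $C$ such that some $k$-run meta-learner has $\mathcal R(d)\le Cd^\alpha\sqrt{MT}$ for every $d\ge1$. Then*
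$$
2^{-10}k^{-2}\,(T/M)^{\gamma_k}\ \le\ C_k\ \le\ \tilde O\big(k\,(T/M)^{\gamma_k}\big).
$$
*For $\alpha=2$ we have $\gamma_k=1/(8k-2)$. For fixed $M$, the number of runs necessary and sufficient for $C_k=\mathrm{polylog}(T)$ is $\Theta(\log T/\log\log T)$ if $\alpha=2$, and $\Theta(\log\log T)$ if $\alpha>2$.*

**Table 1.** Optimal dependence on $T$ for fixed $M$, up to logarithms.

| Dependence on $d$ | $k=1$ | $k=2$ | $k=3$ | Runs needed for $\tilde O(\sqrt T)$ |
|---|---|---|---|---|
| $d$ | $T^{3/4}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{o(1)}$ runs do not suffice |
| $d^2$ | $T^{2/3}$ | $T^{4/7}$ | $T^{6/11}$ | $\Theta(\log T/\log\log T)$ |
| $d^3$ | $T^{5/8}$ | $T^{7/13}$ | $T^{16/31}$ | $\Theta(\log\log T)$ |

The doubling grid $D_\ell=2^{\ell-1}$ with $k=O(\log T)$ gives regret $\tilde O((\bar d^\star_T)^2\sqrt{MT})$. So the extension proposed by Pacchiano et al. (2024) does hold once restarts are permitted. The benchmark is then the worst run of the best learner, rather than one lucky run.

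**Earlier lower bounds.** The known obstructions to model selection trade the regret against one comparator for the regret against another (Lattimore, 2015; Pacchiano et al., 2020b; Marinov and Zimmert, 2021). They rule out $d\sqrt T$ but are consistent with $d^2\sqrt T$. Corollary 3.5 rules out $\mathrm{poly}(d)\cdot\tilde O(\sqrt T)$ for any bounded number of runs. This is the objective adopted in later work on data-driven selection (Afshar and Pacchiano, 2025), and D³RB attains it for i.i.d. contexts.

Two other impossibility results rely on weak base learners. In Agarwal et al. (2017, Theorem 2), the learners lose their guarantees when run under a master. In Arora et al. (2021, Section 3), they have only fixed-horizon guarantees. Our good learner has an anytime guarantee on every context sequence. The second result is the closer one, since a change of context makes an anytime guarantee behave like a fixed-horizon one.

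Improving an option that the algorithm rarely tests is a standard device in bandit lower bounds (e.g., Daniely et al., 2015). The new step is to force the meta-learner to use up one run of the same learner at each of $k+1$ scales.

**Earlier upper bounds.** Corral and its descendants handle adversarial data by sending importance-weighted feedback to learners that are assumed stable under it (Agarwal et al., 2017; Foster et al., 2020; Marinov and Zimmert, 2021). They therefore lie outside the protocol studied here. Pacchiano et al. (2020a) treat adversarial contexts for linear base learners with candidate bounds. Pacchiano et al. (2022) treat adversarial rewards with candidate bounds, stability and an extendability condition.

Algorithm 1 takes inverse-square sampling rates, importance-weighted pairwise tests and the use of restarts from these last two papers. It takes the idea of raising a refuted coefficient from D³RB. Its analysis needs no stability assumption, because monotone sampling rates take that role (Lemma B.5).

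## 4 CONCLUSIONS

With i.i.d. contexts, one run of each base learner is enough to dispense with candidate regret bounds. With arbitrary contexts, $k$ runs are worth a grid of $k$ candidate bounds and no more. The lower bound also applies to fully adversarial environments in the same protocol, since these include our instances.

Our upper and lower bounds differ by a factor $\tilde O(k^3)$. The upper bound assumes a known horizon and a policy that is optimal on every context. We have not considered meta-learners that alter or fabricate feedback.

## References

- Y. Abbasi-Yadkori, A. Pacchiano, M. Phan (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.
- A. Afshar, A. Pacchiano (2025). Improved training mechanism for reinforcement learning via online model selection. arXiv:2512.02214.
- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire (2017). Corralling a band of bandit algorithms. COLT.
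- R. Arora, T. Marinov, M. Mohri (2021). Corralling stochastic bandit algorithms. AISTATS.
- A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit (2021). Dynamic balancing for model selection in bandits and RL. ICML.
- A. Daniely, A. Gonen, S. Shalev-Shwartz (2015). Strongly adaptive online learning. ICML.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert (2020). Adapting to misspecification in contextual bandits. NeurIPS.
- D. Freedman (1975). On tail probabilities for martingales. Annals of Probability 3(1).
- T. Lattimore (2015). The Pareto regret frontier for bandits. NeurIPS.
- T. Marinov, J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. NeurIPS.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett (2020a). Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári (2020b). Model selection in contextual stochastic bandit problems. NeurIPS.
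- A. Pacchiano, C. Dann, C. Gentile (2022). Best of both worlds model selection. NeurIPS.
- A. Pacchiano, C. Dann, C. Gentile (2024). Data-driven online model selection with regret guarantees. AISTATS. arXiv:2306.02869.

# Appendix

## A PROOFS FOR THE LOWER BOUNDS

All instances have three constant policies. The policy **bad** has reward $0$, the policy **safe** has reward $1/2$, and the policy **best** has reward at least $1/2$.

Rewards and base learners are deterministic. We couple executions on different instances by giving the meta-learner the same random seed. Two executions with the same contexts then make the same choices for as long as they have shown the same recommendations and rewards.

Throughout, write
$$
B=\mathcal R(1),\qquad D_1=2^{10}B\sqrt{\frac{k}{MT}}.
$$

**Lemma A.1.** *We have $B\ge\sqrt{MT}/17$. In particular, $D_1\ge1$.*

*Proof.* Use a single context. Let $n=\lceil T/M\rceil$ and $\epsilon=1/(2\sqrt n)$, and give best the reward $1/2+\epsilon$.

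First suppose that all learners always recommend safe. At most $M/2$ of them receive $n$ or more plays in the first $\lfloor T/2\rfloor$ rounds. So some learner $b$ receives fewer than $n$ plays in these rounds with probability at least $1/2$.

Now replace $b$ by a learner that switches to best after $n$ plays. This learner is 1-good. On the event above, the two executions agree for $\lfloor T/2\rfloor\ge T/3$ rounds. Since $n\le 2T/M$, we obtain $B\ge \epsilon T/6\ge\sqrt{MT}/(12\sqrt2)$. ∎

If $T<8kM$ or $B>T/32$, it follows that
$$
\mathcal R(d)\ge B\ge \frac{T}{49\sqrt k}\qquad\text{for all }d\ge1. \tag{1}
$$
Both theorems are immediate in this case. In Lemmas A.2–A.4 we therefore assume
$$
T\ge8kM,\qquad B\le T/32. \tag{2}
$$

**The construction.** Fix numbers $D_1\le d_1\le\dots\le d_k<d_{k+1}=\infty$, and set
$$
h=\frac{32B}{M},\qquad n_j=\Big(\frac{8h}{d_{j+1}}\Big)^2\quad(0\le j\le k),\qquad \epsilon_j=\min\Big\{\frac12,\frac{d_jd_{j+1}}{32h}\Big\}\quad(1\le j\le k).
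$$
Lemma A.1 gives $h\ge1$. The choice of $D_1$ gives
$$
\frac{T}{16kM}\ge n_0\ge n_1\ge\dots\ge n_k=0.
$$

The contexts $0,1,\dots,k$ appear in this order, each in one block. Blocks $1,\dots,k$ have length $\lfloor T/(2k)\rfloor\ge T/(4k)$. Block $0$ takes the remaining rounds, of which there are at least $T/2$.

In the *null environment*, best has reward $1/2$ on every context. *Environment $j$*, for $j\in[k]$, differs only in that best has reward $1/2+\epsilon_j$ on context $j$.

We use three kinds of base learners.

- An **anchor** always recommends safe. It has zero regret in the null environment.
- A **decoy** recommends safe until it *breaks*, and bad from then on. It breaks at the end of its $m$-th play, for the first $m$ such that $m\ge n_x$, where $x$ is the context of that play.
- A **$j$-sleeper** acts as a decoy until it *wakes*, and recommends best from then on. It wakes when it breaks on a context $x\ge j$, or when it has completed $\lceil h\rceil$ bad plays.

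Each run breaks at most once.

**Lemma A.2.** *A $j$-sleeper is $d_j$-good in environment $j$.*

*Proof.* Consider its first $m$ plays on an arbitrary context sequence. Regret comes only from safe plays on context $j$ and from bad plays.

A safe play on context $j$ whose index is at least $n_j$ is the last safe play of the run. So there are at most $\min\{m,n_j\}+1\le\sqrt{n_jm}+1$ safe plays on context $j$. Since $\epsilon_j\sqrt{n_j}\le d_j/4$, they cost at most $d_j\sqrt m/4+1/2$.

Bad plays occur only after a break on a context $x<j$, which requires $m\ge n_x\ge n_{j-1}$. In that case they cost at most
$$
\lceil h\rceil\le2h=\frac{d_j\sqrt{n_{j-1}}}4\le\frac{d_j\sqrt m}4.
$$
The total is at most $d_j\sqrt m/2+1/2\le d_j\sqrt m$. ∎

Let $P_a$ be the instance in the null environment where learner $a$ is an anchor and all other learners are decoys. The expected regret on $P_a$ is at most $B$. The next lemma shows that the search for the anchor breaks other learners, and that the meta-learner cannot afford to play them for long afterwards.

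**Lemma A.3.** *There are $a\ne b$ such that, on $P_a$, the following hold together with probability at least $1/4$:*

1. *some run of $b$ breaks in block $0$;*
2. *the runs of $b$ make fewer than $h$ bad plays in total.*

*Proof.* Consider the auxiliary instance in which all $M$ learners are decoys. On this instance, let $\sigma_i$ be the first round of block $0$ in which a run of $i$ breaks, with $\sigma_i=\infty$ if there is none. Within block $0$, the execution on $P_a$ makes the same plays as the auxiliary execution up to and including round $\sigma_a$.

In the auxiliary execution, block $0$ contains at most $kM(n_0+1)\le T/4$ safe plays, by (2). It therefore contains at least $T/4$ bad plays. If $\sigma_a=\infty$, the same is true on $P_a$, where the regret is then at least $T/8$. Hence
$$
\Pr(\sigma_a=\infty)\le 8B/T\le1/4.
$$

Finite values of $\sigma_i$ are distinct. So for all $a\ne b$,
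$$
\Pr(\sigma_b<\sigma_a)+\Pr(\sigma_a<\sigma_b)\ge3/4.
$$
The event $\sigma_b<\sigma_a$ implies item 1 on $P_a$. Thus item 1 has probability at least $3/8$ on average over ordered pairs $(a,b)$.

Each bad play on $P_a$ costs $1/2$, so the expected number of bad plays is at most $2B$. By Markov's inequality, the probability that item 2 fails, averaged over $b\ne a$, is at most
$$
\frac{2B}{(M-1)h}=\frac{M}{16(M-1)}\le\frac18.
$$
Some pair therefore satisfies both items with probability at least $3/8-1/8=1/4$. ∎

**Lemma A.4.** *For all $D_1\le d_1\le\dots\le d_k<d_{k+1}=\infty$, there is $j\in[k]$ with*
$$
\mathcal R(d_j)\ge\psi(d_j,d_{j+1}),\qquad\text{where}\qquad \psi(d,d')=\frac1{32k^2}\min\Big\{T,\ \frac{dd'}{D_1}\sqrt{MT}\Big\}.
$$

*Proof.* Take $a$ and $b$ from Lemma A.3. On the event of that lemma, at most $k-1$ runs of $b$ break after block $0$. So one of the blocks $1,\dots,k$ contains no break of $b$. Hence there is a fixed $j\in[k]$ for which the following event has probability at least $1/(4k)$ on $P_a$:
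$$
G_j=\{\text{no run of $b$ breaks in block $j$, and the runs of $b$ make fewer than $h$ bad plays}\}.
$$

Now replace $b$ by a $j$-sleeper, and replace the null environment by environment $j$. By Lemma A.2, the new instance contains a $d_j$-good learner.

The two executions agree until a run of $b$ wakes, because best is neither recommended nor played before then. All contexts up to the end of block $j$ are at most $j$. So on $G_j$, neither condition for waking is met by the end of that block. Every round of block $j$ then has regret at least $\epsilon_j$, and
$$
\mathcal R(d_j)\ge\frac1{4k}\cdot\frac T{4k}\cdot\epsilon_j .
$$
Finally, $32h=D_1\sqrt{T/(kM)}$. This gives $T\epsilon_j\ge\frac12\min\{T,\ d_jd_{j+1}\sqrt{MT}/D_1\}$, and the claim follows. ∎

**Proof of Theorem 3.1.** If (2) fails, use (1). Otherwise, Lemma A.4 with $k=1$ and $d_1=D_1$ gives $\mathcal R(D_1)\ge T/32$. ∎

**Proof of Theorem 3.2.** If (2) fails, any grid works, by (1) and $F_{\mathbf D}\le T$.

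Otherwise, put $S_{k+1}=\{\infty\}$. For $j=k,\dots,1$, define
$$
S_j=\big\{d\in[D_1,\infty):\ \mathcal R(d)<\psi(d,d')\text{ for some }d'\in S_{j+1}\text{ with }d'\ge d\big\}.
$$
An element of $S_1$ would begin a chain $d_1\le\dots\le d_k$ that contradicts Lemma A.4. So $S_1=\emptyset$.

Define $D_j=\sup(S_j\cup\{D_1\})$ for $2\le j\le k+1$. Every element of $S_j$ is at most some element of $S_{j+1}$, so the $D_j$ are nondecreasing. A learner that always recommends bad is $\sqrt T$-good, so $\mathcal R(d)\ge T/2$ for $d\ge\sqrt T$. Hence $S_k$ is bounded, and $\mathbf D=(D_1,\dots,D_k)$ is a grid.

For $d\le D_1$, we have
$$
\mathcal R(d)\ge B=\frac{D_1\sqrt{MT}}{2^{10}\sqrt k}\ge\frac{F_{\mathbf D}(d)}{2^{10}k^2}.
$$

Next let $D_j<d<D_{j+1}$ for some $j\in[k]$. Then $d\notin S_j$ and $D_{j+1}=\sup S_{j+1}$. So $\mathcal R(d)\ge\psi(d,d')$ for every $d'\in S_{j+1}$ with $d'\ge d$. Taking the supremum over $d'$ gives
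$$
\mathcal R(d)\ge\psi(d,D_{j+1})=\frac{F_{\mathbf D}(d)}{32k^2}.
$$
Since $\mathcal R$ is nondecreasing, a limit from below extends this inequality to each finite right endpoint $d=D_{j+1}>D_j$. ∎

**Proof of Proposition 3.3.** The counters of each run now advance only on forwarded rounds. Repeat the argument with $k+1$ in place of $k$ in all parameters and in the number of blocks.

The obligation to forward observations was used only to prove item 1 of Lemma A.3. Item 2 alone still holds with probability at least $7/8$ for some pair $(a,b)$. Item 1 is no longer needed: learner $b$ has only $k$ runs, so one of the blocks $1,\dots,k+1$ always contains no break of $b$. The rest of the proof is unchanged. ∎

## B PROOFS FOR THE RESTARTING ALGORITHM (ALGORITHM 1)

Write $\ell^i_t$ for the level of learner $i$ during round $t$, before step 5. If $i$ is active, let $\mu_t^i$ and $\rho_t^i$ be the mean reward and the regret, on $x_t$, of the policy recommended by its current run. Let $w^i_t=\mathbf 1\{i_t=i\}/p^i_t$.

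We consider only runs that are current in at least one round. For such a run $a$, write $\ell_a$ for its level, $I_a$ for its interval of rounds, $n_a$ for its number of plays, and $p_a$ for its sampling probability in the last round of $I_a$. Let $H=1+\ln M$.

**Lemma B.1.** *During each run $a$, the sampling probability is nondecreasing and at least $q_{\ell_a}$. Moreover, $\sum_ap_a\le kH$.*

*Proof.* Let $A_t$ be the set of leaders. Non-leaders have probability at most $1/M$, and each leader has probability
$$
\frac1M+\frac1{|A_t|}\sum_{j\notin A_t}\Big(\frac1M-p^j_t\Big)\ \ge\ \frac1M.
$$
If a leader keeps its level, it remains a leader and $A_{t+1}\subseteq A_t$. The terms of the sum are nonnegative and do not decrease, so its probability does not decrease. An active non-leader that keeps its level either keeps its probability or becomes a leader. This proves the first claim.

For the second claim, list the runs of level $\ell$ in decreasing order of their last rounds, and consider the $u$-th run in its last round. If it is not a leader, its probability is at most $1/M\le1/u$. If it is a leader, then all levels are at least $\ell$ in that round. The first $u$ runs in the list are then all current and all leaders, so its probability is again at most $1/u$. Summing over $u\le M$ and $\ell\le k$ gives the claim. ∎

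**Definition B.2.** Let $\mathcal E$ be the event that, for all $i\in[M]$, all $\ell\in[k]$, and all intervals $J\subseteq[T]$ on which $p^i_s\ge q_\ell$, each of the sums
$$
\sum_{s\in J}(\hat r^i_s-\mu^i_s),\qquad\sum_{s\in J}(w^i_s-1)\rho^i_s,\qquad\sum_{s\in J}(w^i_s-1)
$$
has absolute value at most $\beta_\ell$.

**Lemma B.3.** *The event $\mathcal E$ has probability at least $1-\delta$.*

*Proof.* We use the following form of Freedman's (1975) inequality. Suppose martingale differences satisfy $|X_s|\le R$, and their conditional variances sum to at most $V$. Then $|\sum_s X_s|\le\sqrt{2VL}+RL$ with probability at least $1-2e^{-L}$.

Fix $i$, $\ell$, $J$ and one of the three sums. Replace its summand by zero whenever $p^i_s<q_\ell$. Condition on the past, on $x_s$ and on the current recommendations. The summand then has mean zero, and both its absolute value and its variance are at most $1/q_\ell$. Apply the inequality with $R=1/q_\ell$ and $V=T/q_\ell$, and take a union bound over at most $3kMT^2$ choices. ∎

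For the rest of this appendix, assume $\mathcal E$. Let $d=\bar d^\star_T$, and let $\star$ be a learner attaining it. If $d>D_k$, Theorem 3.4 is trivial. Otherwise, let $\lambda$ be the first index with $D_\lambda\ge d$, and put
$$
Q=\sqrt{T/q_\lambda}=\frac{D_\lambda}{D_1}\sqrt{MT},\qquad\beta=\beta_\lambda.
$$
The theorem is also trivial if $\sqrt L\max\{d,D_1\}\,Q>T$, so we assume the opposite. Then $L/q_\lambda=LQ^2/T\le\sqrt L\,Q$, and
$$
F_{\mathbf D}(d)=\max\{d,D_1\}\,Q,\qquad ML\le\beta_1\le\beta\le3\sqrt L\,Q\le3T. \tag{3}
$$

**Lemma B.4.** *The level of $\star$ never exceeds $\lambda$. Moreover, the regret $R_a$ of every run $a$ of every learner $i$ satisfies*
$$
R_a\le1+\sum_{s\in I_a}p^i_s\rho_s^\star+\min\{n_a,\ D_{\ell_a}\sqrt{n_a}\}+2p_a(\beta+2\beta_{\ell_a}).
$$

*Proof.* Let $i$ and $j$ be active in round $t$. Let $G^{ij}_t$ be the left-hand side of the test. The regret of the current run of $i$ so far is
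$$
R^i_t=\sum_{s=s^i}^tp^i_sw^i_s\rho^i_s.
$$
Since $\mu_s^j-\mu^i_s=\rho^i_s-\rho^j_s$,
$$
G^{ij}_t-R^i_t+\sum_{s=s^i}^tp_s^i\rho^j_s=\sum_{s=s^i}^tp^i_s\Big[(\hat r^j_s-\mu^j_s)-(\hat r^i_s-\mu^i_s)-(w^i_s-1)\rho^i_s\Big].
$$

On $[s^i,t]$ we have $p^i_s\ge q_{\ell^i_t}$. We also have $p^j_s\ge q_{\ell^j_t}$, because levels only increase. So the bracket, summed over any subinterval, is at most $\beta_{\ell^j_t}+2\beta_{\ell^i_t}$ in absolute value.

By Lemma B.1, the weights $p^i_s$ are nondecreasing. They are therefore a nonnegative combination of indicators of suffixes of $[s^i,t]$, with total coefficient $p^i_t$. It follows that
$$
\Big|G^{ij}_t-R^i_t+\sum_{s=s^i}^tp_s^i\rho^j_s\Big|\le p^i_t\big(\beta_{\ell^j_t}+2\beta_{\ell^i_t}\big). \tag{4}
$$

If the test triggers for $i$, then (4) and $\rho^j_s\ge0$ give $R^i_t>D_{\ell^i_t}\sqrt{n^i}$. This cannot happen to $\star$ at level $\lambda$, which proves the first claim.

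If $|I_a|=1$, the second claim is trivial. Otherwise, the test did not trigger in the penultimate round of $I_a$. Apply (4) in that round with $j=\star$, and add $1$ for the last round. This gives the stated bound with $D_{\ell_a}\sqrt{n_a}$ in place of the minimum. The bound with $n_a$ holds because $R_a\le n_a$. ∎

The coefficient $d$ controls learner $\star$ only in the rounds where it is played. The next lemma extends this control to all rounds. It is the step that fails if a run is first played often and later played rarely.

**Lemma B.5.** *We have $\sum_{t=1}^T\rho^\star_t\le k(2dQ+\beta)$.*

*Proof.* Fix a run $a$ of $\star$. Let $v_u$ and $g_u$ be the values of $1/p^\star_t$ and $\rho_t^\star$ at its $u$-th play. By Lemmas B.1 and B.4,
$$
1/q_\lambda\ge v_1\ge v_2\ge\cdots.
$$
For $z>0$, let $N(z)=|\{u:v_u>z\}|$. The plays with $v_u>z$ are exactly the first $N(z)$ plays of the run, so their total regret is at most $d\sqrt{N(z)}$. Integrating over $z$ and applying Cauchy–Schwarz gives
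$$
\sum_uv_ug_u\le d\int_0^{1/q_\lambda}\sqrt{N(z)}\,\mathrm dz\le d\sqrt{\frac1{q_\lambda}\sum_uv_u}.
$$
By $\mathcal E$ and (3), $\sum_uv_u=\sum_{t\in I_a}w^\star_t\le T+\beta\le4T$. Using $\mathcal E$ once more,
$$
\sum_{t\in I_a}\rho^\star_t\le\beta+\sum_uv_ug_u\le\beta+2dQ.
$$
Learner $\star$ has at most $k$ runs, and their intervals cover $[T]$. ∎

**Proof of Theorem 3.4.** We sum the bound of Lemma B.4 over the at most $kM$ runs, one term at a time. Leaders always have level at most $\lambda$. So a run of level $\ell>\lambda$ has probability $q_\ell$ throughout its lifetime.

*First two terms.* Since $\sum_ip^i_s=1$, Lemma B.5 bounds their total by $kM+k(2dQ+\beta)$.

*Third term.* By Cauchy–Schwarz, the runs of level at most $\lambda$ contribute at most $D_\lambda\sqrt{kMT}\le kD_1Q$. For a run of level $\ell>\lambda$, the event $\mathcal E$ gives
$$
n_a\le q_\ell(T+\beta_\ell)\le4\max\{q_\ell T,L\}.
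$$
Its third term is therefore at most $4L+2D_\ell\sqrt{q_\ell T}=4L+2D_1\sqrt{T/M}$. Together, these runs contribute at most $4kML+2kD_1Q$.

*Fourth term.* If $\ell_a\le\lambda$, then $\beta_{\ell_a}\le\beta$. If $\ell_a>\lambda$, then
$$
p_a\beta_{\ell_a}=\sqrt{2LTq_{\ell_a}}+L\le\beta_1/M.
$$
By Lemma B.1, the total is at most $6kH\beta+4k\beta\le10kH\beta$.

Adding these bounds and using (3), we obtain
$$
\mathrm{Reg}(T)\le k(2d+3D_1)Q+16kH\beta\le53\,kH\sqrt L\,F_{\mathbf D}(d).
$$
Lemma B.3 completes the proof. ∎

## C PROOF OF COROLLARY 3.5

The sequence $(e_j)$ is nondecreasing, because $e_2\ge e_1$ and the recursion is monotone.

**Upper bound.** Put $K=(T/M)^{\gamma_k}$ and $D_j=K^{e_j}$. Then $D_1=K$, and $D_{j+1}=K^2D_j^{\alpha-1}$ for $j<k$. Also $KD_k^\alpha=\sqrt{T/M}$. The ratio $F_{\mathbf D}(d)/\sqrt{MT}$ is therefore at most

- $K$, when $d\le D_1$;
- $KdD_j^{\alpha-1}$, when $D_j<d\le D_{j+1}$ and $j<k$;
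- $KD_k^\alpha$, when $d>D_k$.

Each of these is at most $Kd^\alpha$. Theorem 3.4 with $\delta=1/T$ gives the upper bound.

**Lower bound.** Suppose $\mathcal R(d)\le Cd^\alpha\sqrt{MT}$ for all $d\ge1$, and put $K=2^{10}k^2C$. Theorem 3.2 provides a grid with
$$
F_{\mathbf D}(d)\le Kd^\alpha\sqrt{MT}\qquad\text{for all }d\ge1.
$$
Taking $d=1$ gives $1\le\min\{\sqrt{T/M},D_1\}\le K$.

Assume for a contradiction that $K^{1+\alpha e_k}<\sqrt{T/M}$. Then $D_1\le K=K^{e_1}$. Suppose that $D_j\le K^{e_j}$ for some $j\le k$. Letting $d$ decrease to $D_j$ gives
$$
\min\Big\{\sqrt{T/M},\ \frac{D_jD_{j+1}}{D_1}\Big\}\le KD_j^\alpha<\sqrt{T/M}.
$$
Hence $D_{j+1}\le KD_1D_j^{\alpha-1}\le K^{e_{j+1}}$. By induction, $D_{k+1}$ is finite, which is a contradiction. So $K\ge(T/M)^{\gamma_k}$.

**Number of runs.** Fix $M$ and let $k\le\ln T$. By the two bounds above, $C_k=\mathrm{polylog}(T)$ holds exactly when $e_k=\Omega(\log T/\log\log T)$. For $\alpha=2$ we have $e_k=2k-1$, and for $\alpha>2$ we have $e_k=\Theta((\alpha-1)^k)$. This gives the two stated orders. Any $k>\ln T$ already exceeds both. ∎
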